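# Monotonic Linear Interpolation Generically Fails Just Past the Stability Threshold in Wide Two-Layer Tanh and Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucas et al. (2021) showed that for wide networks trained with a small learning rate, the loss decreases monotonically along the line from initialization to solution. We determine how far the learning rate can be raised before this Monotonic Linear Interpolation (MLI) property is lost. We study full-batch gradient descent on the squared loss for two-layer networks with biases, in the neural tangent parameterization. Our results cover tanh, erf and linear activations with bounded symmetric initialization, and Gaussian initialization in the linear case. The inputs are any fixed, linearly independent, non-negative vectors with positive inner products.

Let $\lambda$ be the top eigenvalue of the tangent kernel. For learning rates below $2/\lambda$, MLI holds with probability tending to one as the width grows. At learning rate $(2+\delta)/\lambda$, for almost every choice of weight and bias scales and all but countably many small $\delta>0$, training still reaches zero loss, but the line crosses a barrier whose height is **proportional to the width**. The constant of proportionality vanishes faster than every power of $\delta$, so no power series at the threshold detects it. We prove that it is non-zero by analytic continuation in the learning rate.

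## 1 Introduction

Let gradient descent on a loss $\mathcal L$ start at $\theta_0$ and converge to $\theta_\infty$, and write $\theta(\alpha)=(1-\alpha)\theta_0+\alpha\theta_\infty$. The trained network has the *MLI property* if $\mathcal L(\theta(\alpha))$ is non-increasing on $[0,1]$. Goodfellow et al. (2014) discovered the property experimentally. Lucas et al. (2021) proved it for sufficiently wide networks with normalized learning rate below $2/(\lambda_{\min}+\lambda)$, where $\lambda_{\min}$ and $\lambda$ are the extreme eigenvalues of the neural tangent kernel (NTK).

Wide networks can also be trained at learning rates above $2/\lambda$. The loss then rises sharply before it falls, an event known as a *catapult* (Lewkowycz et al., 2020). Lucas et al. asked whether a catapult carries the weights across a barrier. They found examples pointing both ways and left the question open. Kalra and Barkeshli (2023) later observed a range of learning rates at which training catapults and no barrier appears. This suggests that the wide-network theorem might extend into the catapult phase.

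We show that in the NTK parameterization it generically does not. The barrier that appears diverges with the width, although its coefficient is extremely small near the threshold.

For the two-layer networks and datasets of Section 3.1, our contributions are as follows.

- We prove that for almost all weight and bias scales, the limiting probability of MLI is one below $2/\lambda$ and zero just above it, apart from countably many learning rates.
- We show that this failure comes with a barrier of order $m$ at width $m$, while the initial loss is of order one.
- We show that at learning rate $(2+\delta)/\lambda$ with $\delta$ small, the barrier is at most $C_N\delta^Nm$ for every $N$, and the weights move a relative distance $O(\delta)$.

## 2 Related Work

**Monotonic linear interpolation.** Lucas et al. (2021) give sufficient conditions for MLI and break it experimentally with large learning rates, Adam and batch normalization. Vlaar and Frankle (2022) find experimentally that the distance travelled is an unreliable predictor of barriers. Wang et al. (2023) prove that biases can create long plateaus when the initialization is small. The closest work to ours is that of Kalra and Barkeshli (2023), who measure the smallest learning rate that produces a barrier and find it above the onset of the catapult. Their experiments use deep ReLU networks of finite width, so our theorems do not contradict them. In our setting, the two thresholds coincide at infinite width.

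**The catapult phase.** Lewkowycz et al. (2020) identified $2/\lambda$ as the end of the lazy regime studied by Jacot et al. (2018) and Lee et al. (2019). They also introduced the scalar recursion that we use in Appendix C. Zhu et al. (2022) and Meltzer et al. (2023) analyze catapults in quadratic and homogeneous models. We need a convergence statement as a tool (Lemma 5). Its mechanism is the self-stabilization of Damian et al. (2023), and related normal forms and expansions appear in MacDonald and Vidal (2026) and Berthier (2026). Our contribution concerns the line between the two endpoints of training.

**Effects beyond all orders.** In analytic maps close to the identity, discreteness can have effects that are smaller than every power of the parameter (Neishtadt, 1984; Fontich and Simó, 1990). Ushiki (1980) used a global analytic argument to rule out exact coincidences of invariant manifolds. We follow this general idea, though we use none of these theorems. Our parameterization of the unstable manifold is the classical one of Poincaré.

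## 3 The MLI Property at the Stability Threshold

### 3.1 Setting

We use the NTK parameterization of Lee et al. (2019), with the input normalization absorbed into the data:

$$f(x;\theta)=\frac{\sigma_w}{\sqrt m}\sum_{i=1}^m a_i\,\phi(\sigma_w\, w_i\cdot x+\sigma_b b_i)+\sigma_b\beta,\qquad \mathcal L(\theta)=\frac12\sum_{j=1}^n\big(f(x_j;\theta)-y_j\big)^2 .$$

Here $\sigma_w,\sigma_b>0$. All of $a_i,w_i,b_i,\beta$ are trained by gradient descent with a constant learning rate $\eta$.

**Assumptions.**

1. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are linearly independent, have non-negative coordinates, and satisfy $x_i\cdot x_j>0$. The labels are arbitrary.
2. The activation $\phi$ is real analytic and odd, and $\phi'$ is positive and bounded. Examples are tanh, erf and the identity.
3. The parameters are initialized independently from one symmetric law of variance one. Either this law has bounded support, or it is Gaussian and $\phi$ is the identity.

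Condition 1 holds, for example, for up to $d$ generic images with $d$ positive pixel values. We write $\lambda$ for the largest eigenvalue of the infinite-width NTK on the training set. Everything except $m$ is fixed, and *with high probability* means with probability tending to one as $m\to\infty$.

Following Lucas et al. (2021), we measure non-monotonicity by the height of the largest bump,

$$\Delta=\max_{0\le\alpha_1\le\alpha_2\le1}\ \mathcal L(\theta(\alpha_2))-\mathcal L(\theta(\alpha_1)).$$

### 3.2 Below the threshold

The first statement is a routine extension of the lazy-training argument. We include it so that both sides of the threshold are proved in one model.

**Theorem 1 (Stable learning rates give MLI).** *Assume conditions 1–3 and $0<\eta<2/\lambda$. With high probability, gradient descent converges to zero loss and $\Delta=0$.*

### 3.3 Above the threshold

Our main result is the following lower bound.

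**Theorem 2 (Catapults give barriers of order $m$).** *Assume conditions 1–3. For Lebesgue-almost every $(\sigma_w,\sigma_b)$, there is a $\delta_0>0$ such that the following holds at $\eta=(2+\delta)/\lambda$ for all but countably many $\delta\in(0,\delta_0)$. With high probability, gradient descent converges to zero loss. For every $p>0$, there is a $c_p>0$ with*

$$\liminf_{m\to\infty}\ \mathbb P\Big(\mathcal L(\theta(\tfrac12))-\mathcal L(\theta_0)\ge c_p\,m\Big)\ge1-p .$$

*In particular, the probability of the MLI property tends to zero.*

The next theorem gives the matching order in $m$ and controls the coefficient.

**Theorem 3 (The barrier vanishes to all orders in $\delta$).** *Assume conditions 1–3. For every $(\sigma_w,\sigma_b)$, there are positive constants $\delta_0$, $C$ and $C_1,C_2,\dots$ such that, for every $\delta\in(0,\delta_0)$ and every $N$, with high probability gradient descent at $\eta=(2+\delta)/\lambda$ converges to zero loss and*

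$$\Delta\le C_N\,\delta^N m,\qquad \|\theta_\infty-\theta_0\|\le C\delta\,\|\theta_0\| .$$

Together, Theorems 2 and 3 give trained networks with arbitrarily high barriers at arbitrarily small relative distance from initialization. The proofs are in Appendices A–E.

## 4 Explaining the Barrier

This section describes the proofs informally.

### 4.1 What remains of a catapult at infinite width?

Above the threshold, the residual changes sign at each step and grows from order one to order $\sqrt m$. On that scale the labels are negligible, and training follows the unstable manifold of a deterministic map. The random initialization selects only a *phase* $\xi$ on this manifold. The residual at $\theta(\frac12)$ is $\sqrt m\,(B+o(1))$, where $B$ depends analytically on the phase and the hyperparameters. We must decide whether $B$ is identically zero.

### 4.2 Why is the barrier so small?

Flipping the output weights negates the network and preserves the law of the initialization. If the displacement of the neurons respected this symmetry, $B$ would vanish. Each gradient step breaks the symmetry, but the next step has the opposite residual and almost restores it. A catapult lasts about $1/\delta$ steps, and the cancellation holds to every order in $\delta$.

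### 4.3 Why is it not zero?

In a linear network without biases, the cancellation near the threshold is exact. So the standard solvable model of the catapult has $B=0$ there. A small output bias contributes a term proportional to the sum $S=\sum_t s_t$ of the rescaled residuals of that model.

To show that $S$ is not identically zero, we move away from the threshold. Convergence forces $\sum_t\operatorname{artanh}s_t=0$ as long as all $|s_t|<1$. We raise the learning rate until some $|s_t|$ approaches one, and show that $S$ then diverges. Since $S$ is analytic, it cannot vanish identically near the threshold. A second analytic continuation, in $(\sigma_w,\sigma_b)$, carries the conclusion from nearly linear networks to almost all scales.

## 5 Conclusion

For the networks studied here, the learning rate in the wide-network MLI theorem can be raised to $2/\lambda$ and generically no further. The catapult does leave a barrier, as Lucas et al. hypothesized.

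Our lower bound is not effective, and Theorem 3 suggests that very large widths are needed to see it close to the threshold. We do not treat deeper networks, or non-linear activations with Gaussian weights. We also do not treat the standard parameterization with a common learning rate $\eta_0/m$, in which Lucas et al. state their theorem. It differs from ours by layer-wise learning rates.

## Appendix A. Infinite-Width Dynamics

In this section, we write gradient descent as a small perturbation of a map that does not depend on the width.

### A.1 Rescaling

Put $\varepsilon=\sigma_w$ and $\gamma=\sigma_b/\sigma_w^2$. For a neuron $\omega=(a,w,b)$, define

$$\phi_\varepsilon(t)=t\int_0^1\phi'(\varepsilon st)\,ds,\qquad \bar x_j=(x_j,\varepsilon\gamma),\qquad g_j(\omega)=a\,\phi_\varepsilon\big((w,b)\cdot\bar x_j\big).$$

Then $f(x_j)/\varepsilon^2=m^{-1/2}\sum_i g_j(\omega_i)+\gamma\beta$. Dividing $f$ and $y$ by $\varepsilon^2$ and multiplying $\eta$ by $\varepsilon^4$ changes neither the iterates nor $\eta\lambda$. We use this rescaled model from now on. It is analytic in $(\varepsilon,\gamma)$ on all of $\mathbb R^2$, and we allow all such values.

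Let $\mu$ be the initial law of a neuron, $\Omega$ a centred cube containing its support, and $\mu_m$ the empirical law of the initial neurons. The Gaussian case is handled after Lemma 2.

Let $r_t\in\mathbb R^n$ be the residual and $u_t=\eta r_t/\sqrt m$. A neuron that starts at $\omega$ is at $\psi_t(\omega)$ at time $t$, with $\psi_0=\mathrm{id}$. Write $J(\psi)=Dg\circ\psi$ and define

$$K(\psi,u)=\int\!\!\int_0^1J\big(\psi-sJ(\psi)^\top u\big)J(\psi)^\top\,ds\,d\mu+\gamma^2\mathbf 1\mathbf 1^\top,$$

$$G(\psi,u)=\big(\psi-J(\psi)^\top u,\ \ u-\eta K(\psi,u)u\big).$$

If $(\psi',u')=G(\psi,u)$, the second component says that

$$u'-u=\eta\int\big(g(\psi')-g(\psi)\big)\,d\mu-\eta\gamma^2\mathbf 1\mathbf 1^\top u. \tag{1}$$

Hence gradient descent is exactly $G$ with $\mu$ replaced by $\mu_m$.

We let $G$ act on states $z=(\psi,u)\in C(\Omega,\mathbb R^{d+2})\times\mathbb R^n$, with the supremum norm on $\psi$. Each $\psi$ has compact range, near which $g$ extends holomorphically. So $G$ is analytic, jointly in $z$ and the hyperparameters. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $\Theta=K(\mathrm{id},0)$ for the NTK.

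**Lemma 1 (The kernel is non-degenerate).** *For all $(\varepsilon,\gamma)$, the matrix $\Theta$ is positive definite and its top eigenvalue $\lambda$ is simple, with a unit eigenvector $v$ whose entries are positive. Neither $g_v=v\cdot g$ nor $h=\nabla^2g_v\nabla g_v$ is zero in $L^2(\mu)$.*

*Proof.* With $\ell_j=(w,b)\cdot\bar x_j$, we have

$$\Theta_{ij}=\mathbb E[\phi_\varepsilon(\ell_i)\phi_\varepsilon(\ell_j)]+(\bar x_i\cdot\bar x_j)\,\mathbb E[\phi_\varepsilon'(\ell_i)\phi_\varepsilon'(\ell_j)]+\gamma^2 .$$

All three terms define positive semidefinite matrices. The second is positive definite, since the $\bar x_j$ are independent and $\phi_\varepsilon'>0$, and its entries are positive.

After flipping the sign of $b$ if $\varepsilon\gamma<0$, the $\phi_\varepsilon(\ell_j)$ are centred, non-decreasing functions of independent variables. Such functions are non-negatively correlated (Harris, 1960), so the first term has non-negative entries. The Perron–Frobenius theorem gives the claims about $\lambda$ and $v$.

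The first term has positive diagonal, so $\mathbb E g_v^2>0$. The $a$-component of $h$ is $a\,|\sum_jv_j\phi_\varepsilon'(\ell_j)\bar x_j|^2$, which is non-zero whenever $a\ne0$. ∎

In particular, $\lambda$ and $v$ are analytic in $(\varepsilon,\gamma)$. The deviation of the interpolated outputs from a straight line is measured by

$$B_\alpha(\psi)=\int\Big[g\big((1-\alpha)\,\mathrm{id}+\alpha\psi\big)-(1-\alpha)g-\alpha\,g(\psi)\Big]d\mu .$$

Let $B^m_\alpha$ be the same integral against $\mu_m$. The network is linear in $\beta$. So if training converges to zero loss, the residual at $\theta(\alpha)$ is exactly

$$r(\alpha)=(1-\alpha)r_0+\sqrt m\,B^m_\alpha(\psi_\infty). \tag{2}$$

**Lemma 2 (Finite-width errors are small).** *There are random numbers $e_m$, with $e_m\le m^{-1/(2d+8)}$ with high probability, such that whenever gradient descent has $\sum_{\tau\le t}|u_\tau|\le M$,*

$$\|z_{t+1}-G(z_t)\|\le C_M\,e_m|u_t|,\qquad \sup_\alpha|B^m_\alpha(\psi_t)-B_\alpha(\psi_t)|\le C_M\,e_m .$$

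*Proof.* Since $|Dg(\omega)|\le C(1+|\omega|)$, the norm of $\psi_t$ is bounded in terms of $M$. Step $\tau$ then multiplies the Lipschitz constant of $\psi$ by at most $1+C_M|u_\tau|$. Thus the integrands in $K$ and $B_\alpha$ are $C_M$-Lipschitz, and we may take $e_m$ to be the Wasserstein-1 distance between $\mu_m$ and $\mu$.

Partitioning $\Omega$ into cubes of side $l$ gives $\mathbb Ee_m\le C(l+l^{-(d+2)/2}m^{-1/2})$. Take $l=m^{-1/(d+4)}$ and apply Markov's inequality. ∎

If $\phi$ is the identity, every $\psi_t$ is linear and these integrands are quadratic forms in $\omega$. For Gaussian initialization we therefore define $G$ and $B_\alpha$ using any bounded law from condition 3. Lemma 2 then holds with $e_m=\|\int\omega\omega^\top d\mu_m-I\|$.

### A.2 Leaving the initialization

Let $\eta=(2+\delta)/\lambda$ with any $\delta>0$. Put $\rho=1-\eta\lambda=-(1+\delta)$ and $z_*=(\mathrm{id},0)$, and define

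$$T_m=\Big\lfloor\frac{\log\sqrt m}{\log|\rho|}\Big\rfloor,\qquad \xi_m=\rho^{T_m}\,v\cdot u_0,\qquad \hat z=\Big(\frac{\nabla g_v}{\eta\lambda},\,v\Big).$$

**Lemma 3 (Training follows the unstable manifold).** *There is a curve $W(\xi)$, jointly analytic in $\xi\in\mathbb R$ and $(\varepsilon,\gamma,\delta)$, such that*

$$W(\xi)=\lim_{T\to\infty}G^T(\mathrm{id},\rho^{-T}\xi v),\qquad G(W(\xi))=W(\rho\xi),\qquad W(\xi)=z_*+\xi\hat z+O(\xi^2).$$

*Consider any sequence of initializations with $m\to\infty$, $r_0$ bounded, $e_m\log m\to0$ and $\xi_m\to\xi$. Along it, $z_{T_m}\to W(\xi)$ and $\sum_{t\le T_m}|u_t|$ is bounded.*

*Proof.* Translate $z_*$ to the origin and let $D=DG(0)$. Then

$$D^t(\chi,u)=\Big(\chi-J(\mathrm{id})^\top(\eta\Theta)^{-1}\big(u-(I-\eta\Theta)^tu\big),\ (I-\eta\Theta)^tu\Big).$$

The eigenvalues of $I-\eta\Theta$ other than $\rho$ lie in $(\rho,1)$. So $\rho^{-t}D^t$ converges in operator norm to $(\chi,u)\mapsto(v\cdot u)\hat z$, and $D\hat z=\rho\hat z$.

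In the equivalent norm $\sup_t|\rho|^{-t}\|D^tz\|$, the map $G$ is $|\rho|(1+Cl)$-Lipschitz on the ball of small radius $l$. Choose $l_0$ small, with $\prod_{j\ge1}(1+2Cl_0|\rho|^{-j})\le2$. By induction on the number of steps, every map $H_T(z)=G^T(\rho^{-T}z)$ is 2-Lipschitz on the ball of radius $l_0$.

*Construction.* For small $\xi$, we have $H_{T+1}(\xi\hat z)=H_T(\xi\hat z+O(|\xi|^2|\rho|^{-T}))$. Hence $H_T(\xi\hat z)$ converges uniformly to some $W(\xi)=\xi\hat z+O(\xi^2)$, and $G(W(\xi))=W(\rho\xi)$. The eigenvalue $\rho$ stays simple and dominant for nearby complex parameters. The convergence is therefore uniform there too, and $W$ is analytic. The functional equation extends $W$ to all real $\xi$.

For $z=(\chi,u)$ in a small ball and fixed $k$, we have $H_T(z)=H_{T-k}(\rho^{-k}D^kz+o(1))$ as $T\to\infty$. Letting $k\to\infty$ afterwards shows that

$$H_T(z)\to W(v\cdot u)\quad\text{uniformly on this ball.} \tag{3}$$

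This gives the limit formula for small $\xi$, and the functional equation gives it for all $\xi$.

*Finite width.* Let $T=T_m-k$, with $k$ fixed and so large that $\rho^Tz_0$ is small. While $\sum_\tau|u_\tau|\le1$, Lemma 2 gives

$$\|z_{t+1}\|\le|\rho|\,(1+C\|z_t\|+Ce_m)\,\|z_t\|.$$

By induction, $\|z_t\|\le4|\rho|^t\|z_0\|$ for all $t\le T$ when $m$ is large. Telescoping with the Lipschitz bound above,

$$\|z_T-G^T(z_0)\|\le\sum_{t<T}2|\rho|^{T-t-1}\,Ce_m\|z_t\|\le C'Te_m\to0 .$$

By (3), $z_T\to W(\rho^{-k}\xi)$. The last $k$ steps follow from Lemma 2 and the continuity of $G$. ∎

### A.3 Reaching a minimum

For $\xi\ne0$, we call $(\psi_t,u_t)=W(\rho^t\xi)$, $t\in\mathbb Z$, the *catapult of phase $\xi$*. It *lands* if it converges to a point $(\Psi,0)$ with $\|I-\eta K(\Psi,0)\|<1$. Since $\int g\,d\mu=0$, summing (1) from $-\infty$ gives

$$u_t=\eta\int g(\psi_t)\,d\mu-\eta\gamma^2\,\mathbf 1\sum_{\tau<t}\mathbf 1\cdot u_\tau . \tag{4}$$

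**Lemma 4 (Landing is robust).** *The set of $(\varepsilon,\gamma,\delta,\xi)$ at which the catapult lands is open. On this set, $u_t$ decays geometrically as $t\to\pm\infty$, locally uniformly, and $\Psi$ and $\sum_tu_t$ are analytic. If the catapult of phase $\xi$ lands, then along a sequence as in Lemma 3, gradient descent converges to zero loss for large $m$, with $\sum_t|u_t|$ bounded and $\psi_\infty\to\Psi$.*

*Proof.* On a complex neighbourhood of $(\Psi,0)$ and of the parameters, we have $|u'|\le\zeta|u|$ and $\|\psi'-\psi\|\le C|u|$ for some $\zeta<1$. An orbit that enters a smaller neighbourhood at $(\psi,u)$ then moves by at most $C'|u|/(1-\zeta)$. So it stays in the larger neighbourhood and converges geometrically.

By continuity, nearby catapults enter at a common time. Their decay as $t\to-\infty$ comes from Lemma 3. Uniform limits of holomorphic functions are holomorphic, which gives the analyticity.

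By Lemmas 2 and 3, the finite-width orbit enters any given neighbourhood of $(\Psi,0)$ a fixed number of steps after $T_m$, when $m$ is large. From then on it obeys the same estimates with $\zeta+Ce_m$ in place of $\zeta$. Its residuals are summable, so $\beta$ converges as well. ∎

## Appendix B. Catapults Near the Threshold

Let $R(a,w,b)=(-a,w,b)$. This reflection preserves $\mu$ and negates $g$. It therefore negates $\nabla g_i^\top\nabla^2g_j\nabla g_k$, which must have mean zero. Expanding $K$ to first order gives $\langle h,\nabla g_j\rangle=0$ and

$$K(\mathrm{id}+J(\mathrm{id})^\top\tilde u,\,u)=\Theta+O(|u|^2+|\tilde u|^2), \tag{5}$$

$$v^\top K(\mathrm{id}+\chi,u)\,v=\lambda+2\langle h,\chi\rangle+O(\|\chi\|^2+|u|^2). \tag{6}$$

We decompose $u=qv+u^\perp$ with $u^\perp\perp v$.

**Lemma 5 (Small catapults land).** *There is a continuous function $\delta_0(\varepsilon,\gamma)>0$ such that every catapult with $0<\delta<\delta_0$ lands. Moreover, with $C$ independent of $\delta$, $\xi$ and $t$,*

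$$\|\psi_t-\mathrm{id}\|+|u_t|\le C\delta,\qquad |u_t^\perp|\le|q_t|,\qquad\sum_t|q_t|\le C .$$

*Proof.* All constants below are uniform for $(\varepsilon,\gamma)$ in a compact set, which allows a continuous choice of $\delta_0$. Put

$$E_t=\sum_{\tau<t}q_\tau^2>0,\qquad \kappa=\eta\langle h,h\rangle,\qquad \varrho=\delta^{2/3}.$$

By Lemma 1, $\kappa$ is bounded away from zero. Suppose that

$$\|\psi_\tau-\mathrm{id}\|+|u_\tau|+E_\tau\le\varrho\quad\text{for all }\tau<t. \tag{7}$$

This holds for very negative $t$. We show that the left side is then $O(\delta)$ at $\tau=t$. By induction, this bound holds at all times when $\delta$ is small.

*Step 1: the residual stays aligned with $v$.* On $v^\perp$, the matrix $I-\eta\Theta$ has norm at most some $\zeta<1$. For $\tau<t$, (7) gives

$$|u_{\tau+1}^\perp|\le\zeta|u_\tau^\perp|+C\varrho|u_\tau|,\qquad|q_{\tau+1}|\ge|q_\tau|-C\varrho|u_\tau| .$$

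For small $\varrho$, these inequalities preserve the condition $|u^\perp|\le\frac{4C}{1-\zeta}\varrho|q|$. By Lemma 3 the condition holds in the distant past. So it holds for all $\tau\le t$.

*Step 2: the neurons drift along $-h$.* Define

$$A(\psi,u)=J(\psi)^\top(\eta K(\psi,u))^{-1},\qquad\chi=\psi-\mathrm{id}-A(\psi,0)u .$$

One step satisfies $\psi'-\psi=A(\psi,u)(u'-u)$. Therefore

$$\chi'-\chi=[A(\psi,u)-A(\psi',0)]\,u'-[A(\psi,u)-A(\psi,0)]\,u .$$

This is analytic in $(\psi,u)$ and vanishes to second order on $\{u=0\}$. At $(\psi,u)=(\mathrm{id},qv)$ we have $\psi'=\mathrm{id}-q\nabla g_v$. By (5), the expression there equals

$$\big(\nabla g_v-\nabla g_v(\psi')\big)\frac{\rho q}{\eta\lambda}+O(q^3)=-\frac{1+\delta}{2+\delta}\,q^2h+O(q^3).$$

With (7) and Step 1, this gives $\chi_{\tau+1}-\chi_\tau=-\frac12q_\tau^2h+O(\varrho q_\tau^2)$. Summing, we obtain for $\tau\le t$

$$\psi_\tau-\mathrm{id}=A(\psi_\tau,0)u_\tau-\tfrac12E_\tau h+O(\varrho E_\tau). \tag{8}$$

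*Step 3: an energy identity.* Insert (8) into (6) and use $\langle h,\nabla g_j\rangle=0$. For $\tau<t$,

$$\eta\,v^\top K(\psi_\tau,u_\tau)v=2+\delta-\kappa E_\tau+O(\varrho^2). \tag{9}$$

Since $v^\top\Theta u^\perp=0$, Step 1 gives $v^\top K(\psi_\tau,u_\tau)u_\tau^\perp=O(\varrho^2|q_\tau|)$. Hence

$$q_{\tau+1}=-\big(1+\delta-\kappa E_\tau+O(\varrho^2)\big)q_\tau . \tag{10}$$

Square (10) and use $E_{\tau+1}^2-E_\tau^2=(2E_\tau+O(\varrho^2))q_\tau^2$. Summing over $\tau<t$ gives

$$q_t^2=E_t\big(2\delta-\kappa E_t+O(\delta^{4/3})\big). \tag{11}$$

The left side is non-negative, so $\kappa E_t\le3\delta$ and then $|q_t|=O(\delta)$. By Step 1 and (8), $|u_t|+\|\psi_t-\mathrm{id}\|=O(\delta)$. This closes the induction.

*Step 4: landing.* Since $E_t$ is bounded, $q_t\to0$, and (11) gives $\kappa E_\infty=2\delta+O(\delta^{4/3})$. By (10), $u_t$ eventually decays geometrically, so $\psi_t$ converges to some $\Psi$.

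The symmetric matrix $K(\Psi,0)$ is within $O(\delta)$ of $\Theta$. It is therefore positive definite, with top eigenvalue $v^\top K(\Psi,0)v+O(\delta^2)$. By (9), $\eta$ times this eigenvalue is $2-\delta+O(\delta^{4/3})<2$. So the catapult lands.

It remains to bound $\sum_t|q_t|$. While $\kappa E_t\le\delta/2$, the size $|q_t|$ grows by a factor of at least $1+\delta/3$ per step. Once $\kappa E_t\ge3\delta/2$, it is multiplied by at most $1-\delta/3$ per step. In between, (11) gives $q_t^2\ge\delta^2/(6\kappa)$, so this stage lasts $O(1/\delta)$ steps. Since $|q_t|=O(\delta)$, each stage contributes $O(1)$. ∎

## Appendix C. The Barrier Does Not Vanish

### C.1 The scalar model

We first take $n=d=1$, $x_1=1$, $\phi$ the identity and $\varepsilon=\gamma=0$, so that $g=aw$. Write $c=\eta\lambda=2+\delta$ and $s_t=u_t$. Along a catapult, $\psi_t$ multiplies $a+w$ by $P_t$ and $a-w$ by $Q_t$, where

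$$P_t=\prod_{\tau<t}(1-s_\tau),\qquad Q_t=\prod_{\tau<t}(1+s_\tau).$$

By (4), $s_t=\frac c4(P_t^2-Q_t^2)$. Put $k_t=\eta K(\psi_t,0)=\frac c2(P_t^2+Q_t^2)$. Then $|s_t|\le k_t/2$ and $k_{-\infty}=c$, and we recover the recursion of Lewkowycz et al. (2020):

$$s_{t+1}=-(k_t-1-s_t^2)\,s_t,\qquad4-k_{t+1}=(4-k_t)(1+s_t^2). \tag{12}$$

Call $c\in(2,4)$ *tame* if $|s_t|<1$ for all times and all phases. By Lemma 5, every $c$ close to 2 is tame. Let $S(c,\xi)=\sum_{t\in\mathbb Z}s_t$.

**Lemma 6 (The residuals do not sum to zero).** *For tame $c$, every catapult lands, with $P_\infty=Q_\infty\in(0,1)$. There are tame $c$ arbitrarily close to 2 with $S(c,\xi)\ne0$ for some $\xi>0$.*

*Proof. Step 1: tame catapults land.* By (12) and $k_t\ge0$, the sequence $k_t$ is non-increasing and

$$\prod_t(1+s_t^2)\le\frac4{4-c}. \tag{13}$$

So $s_t\to0$. Since $k_t\ge cP_tQ_t$, we also have $k_\infty\ge c\prod_t(1-s_t^2)>0$.

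Suppose that $k_\infty\ge2$. The factor $k_t-1-s_t^2$ is then always positive, so $s_t$ is never zero. This factor is also at least one for large $t$. That is clear if $k_\infty>2$. If $k_\infty=2$, it follows from

$$k_t-2\ge k_t-k_{t+1}=(4-k_t)s_t^2\ge s_t^2 .$$

This contradicts $s_t\to0$. Hence $0<k_\infty<2$, so $s_t$ decays geometrically and the catapult lands. The limits $P_\infty$ and $Q_\infty$ are positive and have equal squares, and their product is $\prod_t(1-s_t^2)<1$.

*Step 2: $c=16/5$ is not tame.* We claim that as long as all terms so far satisfy $|s_\tau|\le1/3$, each step at least doubles $|s|$. This holds in the distant past, where the factor tends to $11/5$. If it holds before time $t$ and $|s_t|\le1/3$, then $\sum_{\tau<t}s_\tau^2\le1/27$. Hence $4-k_t\le\frac45e^{1/27}<0.84$ and $k_t-1-s_t^2>2$, proving the claim.

Every catapult therefore leaves $[-1/3,1/3]$. By continuity, there is a phase of least modulus with $|s_0|=1/3$. All earlier terms of this catapult are smaller in size. Thus $2/3\le|s_1|\le11/15$ and $4-k_1<0.84\cdot\frac{10}9<1$. It follows that

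$$|s_2|\ge|s_1|(2-s_1^2)\ge\tfrac{28}{27}>1 .$$

*Step 3: the first value that is not tame.* Every catapult is a time shift of one with $1\le|\xi|\le3$. By Step 1, Lemma 4 and compactness, the tame values form an open set. So there is a smallest non-tame value $c_*\in(2,16/5]$.

By continuity, $|s_t|\le1$ always holds at $c_*$. After a time shift, some phase $\xi_*$ has $|s_0|=1$ and $|s_t|<1$ for all $t<0$.

Write $(s,k)=(s_{-1},k_{-1})$. We have $|1-k+s^2|=1/|s|>1$, while $1-k+s^2\le(1-|s|)^2\le1$. So this quantity is negative, and

$$1=|s|(k-1-s^2)\le|s|\big(\tfrac{11}5-s^2\big).$$

This forces $|s|>1/2$. Hence $4-k_0>\frac45\cdot\frac54=1$, and $k_1=2k_0-4<2$.

*Step 4: $S$ diverges.* Fix $\xi_*$ and let $c\uparrow c_*$. Then $|s_0|\to1$, while all other $|s_t|$ stay below a common constant less than one. For $t<0$, this follows from continuity and the uniform decay in the past. For $t\ge1$, it follows from $|s_t|\le k_t/2\le k_1/2$.

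By Step 1, $\sum_t\operatorname{artanh}s_t=\frac12\log(Q_\infty/P_\infty)=0$. By (13), $\sum_ts_t^2\le4$. Therefore

$$S(c,\xi_*)=\sum_t(s_t-\operatorname{artanh}s_t)=-\operatorname{artanh}s_0+O(1),$$

which is unbounded. Since $S(c,\rho\xi)=S(c,\xi)$ and $\rho<0$, the function $S$ is not identically zero on $(2,c_*)\times(0,\infty)$. It is analytic on this connected set by Lemma 4, so it vanishes on no non-empty open subset. ∎

### C.2 General networks

By Lemmas 4 and 5, the function $F=|B_{1/2}(\Psi)|^2$ is analytic on the connected open set

$$\mathcal U=\{(\varepsilon,\gamma,\delta,\xi):\ (\varepsilon,\gamma)\in\mathbb R^2,\ 0<\delta<\delta_0(\varepsilon,\gamma),\ \xi>0\}.$$

**Lemma 7 (The barrier is generically non-zero).** *For almost every $(\varepsilon,\gamma)$ and all but countably many $\delta\in(0,\delta_0)$, there are only countably many phases $\xi\ne0$ with $F=0$.*

*Proof.* We first find a point of $\mathcal U$ where $F\ne0$.

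*The case $\varepsilon=\gamma=0$.* Here $g_j=a\,w\cdot\tilde x_j$ with $\tilde x_j=\phi'(0)x_j$, and $\Theta_{ij}=2\tilde x_i\cdot\tilde x_j$. Put $\sigma=\sqrt{\lambda/2}$ and $\hat x=\sigma^{-1}\sum_jv_j\tilde x_j$. Then $|\hat x|=1$, $\tilde x_j\cdot\hat x=\sigma v_j$ and $g_v=\sigma a\,(w\cdot\hat x)$.

Let $\psi_{P,Q}$ be the linear map that multiplies $a+w\cdot\hat x$ by $P$ and $a-w\cdot\hat x$ by $Q$, and fixes the orthogonal directions. Then

$$\int g(\psi_{P,Q})\,d\mu=\tfrac\sigma2(P^2-Q^2)\,v.$$

By (1), $G$ preserves the family of states $(\psi_{P,Q},\,sv/\sigma)$ and acts on it as the scalar model does. By the limit formula in Lemma 3, the catapult of phase $\xi$ is the scalar catapult of phase $\sigma\xi$.

Using Lemma 6, fix $\delta<\delta_0(0,0)$ and $\xi>0$ such that $S=S(2+\delta,\sigma\xi)\ne0$ and $\Psi=\psi_{P,P}$ with $0<P<1$.

*Turning on the bias.* Keep $\varepsilon=0$, and let $v$ and $\sigma$ denote their values at $\gamma=0$. The system now depends on $\gamma$ only through $\gamma^2$. So $\Psi=\psi_{P,P}+\gamma^2\Psi_1+O(\gamma^4)$ for some $\Psi_1$.

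The function $g_v$ is a quadratic form of mean zero, and $\psi_{P,P}$ multiplies both of its variables by $P$. Hence

$$\int g_v(\Psi)\,d\mu=\gamma^2P\,\langle\nabla g_v,\Psi_1\rangle+O(\gamma^4),$$

$$v\cdot B_{1/2}(\Psi)=-\frac14\int g_v(\Psi-\mathrm{id})\,d\mu=\frac{\gamma^2(1-P)}4\langle\nabla g_v,\Psi_1\rangle+O(\gamma^4).$$

Letting $t\to\infty$ in (4) evaluates the first integral as $\gamma^2(\mathbf 1\cdot v)^2S/\sigma+O(\gamma^4)$. Therefore

$$v\cdot B_{1/2}(\Psi)=\gamma^2\,\frac{(1-P)(\mathbf 1\cdot v)^2}{4P\sigma}\,S+O(\gamma^4).$$

Since $v$ has positive entries, this is non-zero for small $\gamma\ne0$.

*Continuation.* A real analytic function that is not identically zero on a connected open set vanishes only on a null set. By Fubini's theorem, for almost every $(\varepsilon,\gamma)$ there is a phase $\xi_0>0$ at which $F$ is not identically zero in $\delta$. Its zeros in $\delta$ are then countable.

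For every other $\delta$, the analytic function $\xi\mapsto F$ is non-zero at $\xi_0$, so it has countably many positive zeros. Negative phases are covered by $\Psi(\rho\xi)=\Psi(\xi)$. ∎

## Appendix D. The Barrier Vanishes to All Orders

**Lemma 8 (Symmetry is restored to all orders).** *Fix $(\varepsilon,\gamma)$ and $N$. Then $|B_\alpha(\Psi)|\le C_N\delta^N$ for all $\alpha\in[0,1]$, all $\xi\ne0$ and all $\delta\in(0,\delta_0)$.*

*Proof.* Since $\Psi$ is bounded, we may assume that $N\ge2$ and that $\delta$ is small in terms of $N$.

Let $\mathcal R(\psi,u)=(R\circ\psi\circ R,-u)$. This involution commutes with $G$. Split each map into the parts $\psi^\pm=\frac12(\psi\pm R\circ\psi\circ R)$. The integrand of $B_\alpha(\Psi^+)$ is odd under $R$, so $B_\alpha(\Psi^+)=0$. It therefore suffices to show that $\|\Psi^-\|\le C_N\delta^N$.

We use the local coordinates $(\chi,u)$ from Step 2 of Lemma 5, on which $\mathcal R$ acts by the same formula. Treat $\delta$ as a further coordinate, and set

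$$X=(\delta,\chi^+,q),\qquad Y=(\chi^-,u^\perp),\qquad\|Y\|=\|\chi^-\|+|u^\perp| .$$

The map $\mathcal RG$ has the form $X'=X+O_2$, $Y'=LY+O_2$, where $O_2$ denotes terms of order at least two in $(X,Y)$. The operator $L$ is $-I$ on $\chi^-$ and a strict contraction on $u^\perp$. In particular, $I-L$ is invertible.

We seek a polynomial $Y_N(X)$, with terms of degrees $2,\dots,N$, whose graph is invariant up to order $N$. That is, the function $\Phi(X,Y)=Y'-Y_N(X')$ should satisfy $\Phi(X,Y_N(X))=O(\|X\|^{N+1})$. In degree $j$, this prescribes $I-L$ applied to the degree-$j$ term of $Y_N$, in terms of the lower-degree terms. So $Y_N$ exists and is unique.

The symmetry $\mathcal R$ negates $q$ and $Y$ and fixes the other coordinates. By uniqueness, $Y_N$ is odd in $q$, and then so is $\Phi(X,Y_N(X))$. Hence

$$\|Y_N(X)\|\le C_N|q|,\qquad\|\Phi(X,Y_N(X))\|\le C_N\|X\|^N|q| .$$

Now follow the orbit $\mathcal R^t(\psi_t,u_t)$ of $\mathcal RG$, and put $Z_t=Y_t-Y_N(X_t)$. By Lemma 5, on the segment from $(X_t,Y_N(X_t))$ to $(X_t,Y_t)$, all coordinates are $O(\delta)$ and $|u|\le C_N|q_t|$.

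Under $G$, both $\chi'-\chi$ and $u'$ vanish identically when $u=0$. So on this segment, $\partial\Phi/\partial\chi^-$ has norm at most $1+C_N|q_t|$. The derivative $\partial\Phi/\partial u^\perp$ is within $C_N\delta$ of a strict contraction, so its norm is at most one. Thus

$$\|Z_{t+1}\|\le(1+C_N|q_t|)\,\|Z_t\|+C_N\delta^N|q_t| .$$

We have $Z_t\to0$ as $t\to-\infty$, and $\sum_t|q_t|\le C$. The discrete Grönwall inequality gives $\|Z_t\|\le C_N'\delta^N$ for all $t$. As $t\to\infty$, $\|Z_t\|$ tends to $\|\Psi^-\|$. ∎

## Appendix E. Proofs of the Theorems

By the central limit theorem, $r_0$ converges in law, so it is bounded in probability. The limit of $v\cdot r_0$ is a Gaussian of variance $\mathbb Eg_v^2>0$ plus an independent term. In particular, it has no atoms.

**Proof of Theorem 1.** Here $\|I-\eta\Theta\|<1$, so the trapping argument of Lemma 4 applies at $z_*$ itself. With high probability, training converges to zero loss and $\|\psi_\infty-\mathrm{id}\|\le C|r_0|/\sqrt m$.

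Differentiating (2) twice gives $|r''(\alpha)|\le C|r_0|^2/\sqrt m$. Since $r(0)=r_0$ and $r(1)=0$,

$$r'(\alpha)=-r_0+O(|r_0|^2/\sqrt m),\qquad r(\alpha)=(1-\alpha)\big(r_0+O(|r_0|^2/\sqrt m)\big).$$

The derivative of the interpolated loss is therefore

$$r(\alpha)\cdot r'(\alpha)=-(1-\alpha)\,|r_0|^2\big(1+O(|r_0|/\sqrt m)\big).$$

With high probability, this is non-positive for every $\alpha\in[0,1]$. ∎

**Proof of Theorems 2 and 3.** Fix $\delta\in(0,\delta_0)$. We have $\xi_m=\eta\,l_m\,v\cdot r_0$, where $l_m=\rho^{T_m}/\sqrt m$ is deterministic and $|\rho|^{-1}\le|l_m|\le1$. So $\xi_m$ is tight, and each of its subsequential limit laws has no atoms.

For $M>1$, consider the event

$$|r_0|\le M,\qquad|v\cdot r_0|\ge1/M,\qquad e_m\le m^{-1/(2d+8)} .$$

Its probability tends to one as $m\to\infty$ and then $M\to\infty$. On this event, $\xi_m$ lies in a compact set that avoids zero. So every sequence of such initializations has a subsequence to which Lemmas 3–5 apply, and their conclusions hold uniformly on the event.

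It follows that with high probability training converges to zero loss, and that $\|\psi_\infty-\Psi(\xi_m)\|\to0$ in probability. By (2) and Lemma 2,

$$\sup_{\alpha\in[0,1]}\ \Big|\frac{\mathcal L(\theta(\alpha))}m-\frac12\big|B_\alpha(\Psi(\xi_m))\big|^2\Big|\to0\quad\text{in probability.} \tag{14}$$

*Lower bound.* The change of variables $(\sigma_w,\sigma_b)\mapsto(\varepsilon,\gamma)$ is a diffeomorphism of the open quadrant, so it preserves null sets. Take $(\varepsilon,\gamma,\delta)$ as in Lemma 7.

Then $F$ is continuous in $\xi\ne0$ and has countably many zeros. It is therefore almost surely positive under every subsequential limit law of $\xi_m$. By tightness and the continuous mapping theorem,

$$\lim_{c'\downarrow0}\ \limsup_{m\to\infty}\ \mathbb P\big(F(\xi_m)\le c'\big)=0 .$$

Since $\mathcal L(\theta_0)$ is bounded in probability, (14) at $\alpha=\frac12$ proves Theorem 2.

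*Upper bounds.* We have $\Delta\le\max_\alpha\mathcal L(\theta(\alpha))$. So (14) and Lemma 8 give the bound on $\Delta$ in Theorem 3.

By Lemma 5, $\|\psi_\infty-\mathrm{id}\|\le C\delta$ with high probability. The neurons thus move a total Euclidean distance $O(\delta\sqrt m)$. So does the output bias, because $\gamma>0$ and

$$\gamma(\beta_\infty-\beta_0)\mathbf 1=-r_0-\sqrt m\int\big(g(\psi_\infty)-g\big)\,d\mu_m .$$

Finally, $\|\theta_0\|^2/m\to d+2$ in probability, which gives the bound on the relative distance. ∎
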